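# Polynomial stochastic games with two controllers via a single semidefinite program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic games model two adversaries who steer a Markov process together. We study discounted zero-sum games with finitely many states, an interval of actions for each player, and polynomial payoffs and transition probabilities. Shah and Parrilo showed that one semidefinite program solves such a game exactly, provided that only one player influences the transitions. We remove this hypothesis. From any such game with rational data, including a discount factor written in binary, we construct in polynomial time a semidefinite program whose feasible set projects exactly onto the value vector and the moments of all equilibrium strategies.

## I. Introduction

A discounted Markov decision process can be written as a linear program. In a stochastic game, as defined by Shapley [1], two players with opposite interests influence the process, and the corresponding inequalities are no longer convex. Parthasarathy and Raghavan [2] recovered a linear program for finite games with a *single controller*, in which the transitions depend on the action of one player only. Some restriction is needed for this, since a finite game with rational data can have an irrational value.

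For polynomial games on an interval, semidefinite programs (SDPs) take the place of linear programs. Parrilo [3] treated games with one stage. Shah and Parrilo [4] proved that one primal-dual pair of SDPs gives the value and optimal strategies of a polynomial stochastic game with a single controller. For general transitions they obtained only a convergent sequence of SDPs. The later methods of Laraki and Lasserre [5] for absorbing games, and of Bonomi et al. [6] for switching control, also solve sequences of programs.

More is known when the actions are finite and the players move in turns. Building on [7], Bodirsky, Loho and Skomra [8] reduced such games to semidefinite feasibility. Zhong and Ye [9] gave an exact linear program, of polynomial size for a fixed discount factor, for these games and for a class of robust decision processes. An earlier convex formulation for robust processes [10] is approximate. For simultaneous moves, the values of finite games can now be approximated in polynomial time; see Asadi et al. [11] and the algorithm of OpenAI for contractions described there. Approximation to polynomially many digits does not, however, provide an exact description of the value or of the optimal strategies.

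Our contribution is an exact semidefinite formulation of *every* polynomial stochastic game on an interval. We know of no earlier one. It comes in two forms:

1. For rational data, an exact SDP can be constructed in time polynomial in the bit length of the game. The number of states, the degree and the discount factor $\beta$ are all part of the input.
2. For real data, an explicit moment relaxation is exact. Its dimensions are polynomial in the number of states, the degree and $1/(1-\beta)$.

The central step is to multiply the optimality conditions of one player by those of the other. The resulting relaxation is exact at a fixed order when the strategies are confined to a small box. A box that preserves the value can be found with polynomially many semidefinite feasibility tests, and this whole search can be written into one SDP.

Several tools are borrowed. Moment relaxations are due to Lasserre [12], and products of constraints appear in [13], [14]. The use of a sum of squares proof of uniqueness to analyze a relaxation is surveyed in [15], and forms of high degree certify contraction in [16]. The encoding of very large powers by $2\times2$ blocks is used for games in [8]. Our rescaling step is in the spirit of Tardos [17]. Convex programs that carry out a computation occur in [9], [18], and our version rests on Ramana's theorem of the alternative [19].

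Section II describes the games and the facts about SDPs that we need. Section III recalls the single controller case. Section IV contains the main theorem and its proof. Section V works through an example, and Section VI lists open questions.

## II. Problem description

### A. Stochastic games

The states are $1,\dots,S$. In state $s$, players 1 and 2 simultaneously choose $a,b\in[0,1]$. Player 2 pays $r(s,a,b)$ to player 1, and the next state is $t$ with probability $p(t;s,a,b)$. Both $r$ and $p$ are polynomials of degree at most $d=2n\ge2$ in each action. The discount factor is $\beta\in[0,1)$, and we put
$$H=1/(1-\beta).$$
In statements about running time, the data are rational, and $\beta$ and all coefficients up to degree $d$ are listed in binary. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

A stationary strategy assigns a probability measure on $[0,1]$ to each state. Only the moments of orders $1,\dots,d$ affect the game. Let $\mathcal M\subset[0,1]^d$ be the compact convex set of these moment vectors. We identify the strategies of the two players with points $x=(x(s))_s$ and $y=(y(s))_s$ of $\mathcal M^S$.

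In state $s$, replace each monomial $a^ib^j$ by $x_i(s)y_j(s)$, where $x_0(s)=y_0(s)=1$. This gives a reward vector $r(x,y)$ and a stochastic matrix $P(x,y)$, both affine in $x$ and affine in $y$. Define
$$v_\beta(x,y)=(I-\beta P(x,y))^{-1}r(x,y),\qquad Q(v;x,y)=r(x,y)+\beta P(x,y)v .$$
The first is the vector of discounted payoffs. The component $Q_s$ of the second depends on the strategies only through $x(s)$ and $y(s)$.

### B. Solution concept

We will also restrict the players to sets $X=\prod_sX_s$ and $Y=\prod_sY_s$, where $X_s,Y_s\subseteq\mathcal M$ are nonempty, compact and convex. The original game has $X=Y=\mathcal M^S$.

**Definition 1.** A pair $(x,y)\in X\times Y$ is an *equilibrium* if
$$v_\beta(x',y)\le v_\beta(x,y)\le v_\beta(x,y')$$
componentwise, for all $x'\in X$ and $y'\in Y$. The set of equilibria is denoted by $\mathcal Z$.

Let $T_s(v)=\max_{x\in X}\min_{y\in Y}Q_s(v;x,y)$. For $\eta\ge0$, consider the conditions
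$$Q(v;x,y')\ge v-\eta\mathbf 1,\qquad Q(v;x',y)\le v+\eta\mathbf 1\qquad\text{for all }x'\in X,\ y'\in Y. \tag{1}$$
The next lemma is Shapley's argument [1].

**Lemma 1.** *The map $T$ has a unique fixed point $v^*$, called the value vector. Moreover:*

*a. For every $v$, we have $\frac12\|Tv-v\|\le\|v-v^*\|\le H\|Tv-v\|$.*

*b. If some $(x,y)\in X\times Y$ satisfies (1), then $\|v-v^*\|\le H\eta$.*

*c. The set $\mathcal Z$ is nonempty. It consists of the pairs in $X\times Y$ that satisfy (1) with $v=v^*$ and $\eta=0$, and each has payoff $v^*$.*

*Proof.* The map $T$ is a $\beta$-contraction for $\|\cdot\|$, which gives the fixed point and (a). Conditions (1) imply $\|Tv-v\|\le\eta$, which gives (b).

By the minimax theorem in each state, some pair $(x^*,y^*)$ satisfies (1) with $v=v^*$ and $\eta=0$. We have
$$v_\beta(x,y)-v^*=(I-\beta P(x,y))^{-1}\big(Q(v^*;x,y)-v^*\big),$$
and the inverse is entrywise at least $I$. So every such pair is an equilibrium with payoff $v^*$.

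Conversely, any equilibrium $(x,y)$ has payoff $v^*$, by comparison with $x^*$ and $y^*$. Suppose that $Q_s(v^*;x,y')<v_s^*$. By the identity, player 2 lowers the payoff from $s$ by playing $y'$ in state $s$ and $y^*$ elsewhere, a contradiction. The other inequality is symmetric. ∎

### C. SDP characterization of nonnegativity and moments

A *linear matrix inequality* (LMI) is a constraint $A_0+\sum_iz_iA_i\succeq0$ with symmetric matrices $A_i$. Several LMIs, linear equations and linear inequalities combine into one LMI by using diagonal blocks. We use three known facts.

**(F1)** [20] With $x_0=1$, a vector $x\in\mathbb R^d$ lies in $\mathcal M$ if and only if
$$(x_{i+j})_{0\le i,j\le n}\succeq0,\qquad (x_{i+j+1}-x_{i+j+2})_{0\le i,j<n}\succeq0 .$$
Both matrices are positive definite at the moments of the uniform measure.

**(F2)** [21, Theorem 2.4.1] Let $M(z)\succeq0$ be a strictly feasible LMI with a diagonal block equal to the constant $1$. An affine function is nonnegative on its solution set if and only if it equals $\langle U,M(z)\rangle$ for some $U\succeq0$.

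**(F3)** [19] From a rational LMI one can compute in polynomial time a second rational LMI, its *alternative*, such that exactly one of the two is feasible.

### D. Operations on semidefinite representations

**Definition 2.** A *representation* of a set $C\subseteq\mathbb R^m$ is a rational LMI whose solution set projects onto $C$ in the first $m$ variables. A representation of a number or vector $\alpha$ is one of $\{\alpha\}$.

Represented numbers may be irrational, but they can still serve as coefficients.

**Lemma 2.** *Suppose that representations of $\alpha_1,\dots,\alpha_l$ are given, together with an LMI whose coefficients are rational affine functions of the $\alpha_j$. A representation of its solution set can be computed in polynomial time.*

*Proof.* Let $A_0+\sum_iz_iA_i\succeq0$ represent $\alpha$. For each $t\ge0$, the constraint $tA_0+\sum_iz_iA_i\succeq0$ is solvable and forces $z_1=\alpha t$. For $t>0$ this follows by scaling. For $t=0$, adding any solution to a feasible point of the original LMI preserves feasibility, so $z_1=0$.

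Write a real variable $u$ as $t-t'$ with $t,t'\ge0$. Two copies of this construction then express $\alpha u$. Do this for every product of an $\alpha_j$ with a variable or with $1$. ∎

Each use of Lemma 2 increases the size polynomially, so we will nest it only a bounded number of times. Long computations are handled by the next lemma. An *oracle algorithm* is a deterministic algorithm that may ask whether a rational LMI is feasible. In particular, it can compare represented numbers.

**Lemma 3.** *Suppose that a polynomial-time oracle algorithm outputs a representation of a set $C\subseteq\mathbb R^m$, where $m$ is known from the input. Then a representation of $C$ can be computed in polynomial time without an oracle.*

*Proof.* Fix the input, and let the algorithm also compute the alternative (F3) of each query. Clear denominators and pad with zeros and dummy queries. We may then assume that the number of queries is fixed in advance, that all the LMIs have fixed dimensions, and that each coefficient is a fixed integer combination of bits, of the form $\sum_j2^j(b_j-b_j')$. All these sizes are polynomial. The bits are computed from the earlier oracle answers by Boolean circuits, which can be built in polynomial time.

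Introduce a real variable for each gate. Encode negation by $b=1-b_1$, and conjunction by
$$0\le b\le b_1,\qquad b\le b_2,\qquad b\ge b_1+b_2-1 .$$
On Boolean inputs these constraints force the correct output.

To multiply a bit $b$ by a real variable $z$, introduce variables $\pi,q$ with
$$\begin{pmatrix}b&\pi\\ \pi&q\end{pmatrix}\succeq0,\qquad \begin{pmatrix}1-b&z-\pi\\ z-\pi&q\end{pmatrix}\succeq0 .$$
For $b\in\{0,1\}$, a suitable $q$ exists exactly when $\pi=bz$. We can therefore impose an LMI whose coefficients are given by gate variables.

For each query $(A_i)$, with alternative $(A_i')$, introduce an answer variable $\tau\in[0,1]$ and fresh variables $z,z'$. Impose
$$\tau A_0+\sum_iz_iA_i\succeq0,\qquad (1-\tau)A_0'+\sum_iz_i'A_i'\succeq0 .$$
If $\tau>0$, the query is feasible. If $\tau<1$, its alternative is feasible. Hence $\tau$ must be the correct answer bit. With that bit both constraints are solvable, one of them by zero.

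By induction on the queries, the system is feasible, and every solution gives each bit its value in the actual run. Finally, impose the output LMI. The projection onto its first $m$ variables is $C$. ∎

## III. Single controller case

For comparison, we state the result that we extend.

**Theorem 1** (Shah and Parrilo [4]). *Suppose that $p$ does not depend on $b$. Then*
$$\text{minimize }\sum_sv_s\quad\text{subject to}\quad y\in\mathcal M^S,\quad Q(v;x',y)\le v\ \text{ for all }x'\in\mathcal M^S \tag{P}$$
*is an SDP. An optimal solution gives $v^*$ and an optimal strategy of player 2. An optimal dual solution gives, after normalization, an optimal strategy of player 1.*

When $p$ depends on $b$, the constraints of (P) contain the products $y_j(s)v_t$. Section V shows that the feasible set can then be nonconvex.

## IV. General case

### A. Problem setup

Let $X=\{x:M_1(x)\succeq0\}$ and $Y=\{y:M_2(y)\succeq0\}$ be strategy sets as in Section II-B, with both LMIs as in (F2). By (F1), this includes the original game. By (F2), conditions (1) with $\eta=0$ hold exactly when there are matrices $W_s,Z_s\succeq0$ such that, for every $s$,
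$$Q_s(v;x,y')-v_s-\langle W_s,M_2(y')\rangle=0\quad\text{identically in }y', \tag{2}$$
$$v_s-Q_s(v;x',y)-\langle Z_s,M_1(x')\rangle=0\quad\text{identically in }x'. \tag{3}$$

Group the variables as $\xi=(x,W_1,\dots,W_S)$ and $\zeta=(y,Z_1,\dots,Z_S)$, and put
$$N_1(\xi)=\operatorname{diag}(M_1(x),W_1,\dots,W_S),\qquad N_2(\zeta)=\operatorname{diag}(M_2(y),Z_1,\dots,Z_S).$$
By Lemma 1, the solutions of (2) and (3) with $N_1,N_2\succeq0$ project onto $\{v^*\}\times\mathcal Z$.

We use the following sets of polynomials.

- $\mathcal A_1$ and $\mathcal A_2$ are the affine functions of $\xi$ and of $\zeta$.
- $\mathcal C_j=\{\langle U,N_j\rangle:U\succeq0\}$ is a convex cone in $\mathcal A_j$. By (F2), $\mathcal C_1$ contains every affine function of $x$ that is nonnegative on $X$. The same holds for $\mathcal C_2$ and $Y$.
- $\mathcal E_1$ is the span of the coefficients of the left side of (2), viewed as an affine function of $y'$, over all $s$. Its elements are affine in $\xi$ and affine in $v$. The space $\mathcal E_2$ is defined in the same way from (3).

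Fix an equilibrium $(x^*,y^*)$ and write $w=v-v^*$. These objects appear only in the proofs, and never in the programs. Setting $y'=y^*$ in (2) shows that, modulo $\mathcal E_1$,
$$\big(\beta P(x,y^*)w-w\big)_s\equiv\big[v_s^*-Q_s(v^*;x,y^*)\big]+\langle W_s,M_2(y^*)\rangle .$$
Both terms on the right lie in $\mathcal C_1$. Treating (3) in the same way, we obtain, componentwise,
$$\beta P(x,y^*)w-w\in\mathcal C_1+\mathcal E_1,\qquad w-\beta P(x^*,y)w\in\mathcal C_2+\mathcal E_2 . \tag{4}$$

We now define the relaxation. Let $k\ge2$ be even. Let $\mathcal V_k$ be spanned by the monomials in $v$ that have degree at most $2k$ and involve at most three coordinates. For a set $J$ of states, let $[v_J]_k$ be the vector of monomials of degree at most $k$ in $(v_t)_{t\in J}$. The unknown is a linear functional $L$ on $\mathcal A_1\otimes\mathcal A_2\otimes\mathcal V_k$, applied to matrices entrywise:
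$$\begin{aligned}
&L(1)=1,\\
&L\big(N_1\otimes N_2\otimes[v_J]_k[v_J]_k^T\big)\succeq0&&\text{for }|J|\le3,\\
&L(e\,f\,v_i^{\,j})=L(e\,f\,v_i^{\,j}v_t)=0&&\text{for all states }i,t\text{ and }0\le j\le2k-2 .
\end{aligned}\tag{$R_k$}$$
Here $(e,f)$ ranges over $\mathcal E_1\times\mathcal A_2$ and $\mathcal E_2\times\mathcal A_1$; spanning sets suffice.

This is an LMI in the values of $L$ on monomials. Its dimensions are polynomial in $S,d,k$ and the orders of $M_1,M_2$. Its coefficients are affine in those of $r$ and $\beta p$. Pairing its matrix constraint with a Kronecker product of positive semidefinite matrices gives
$$L(fgq)\ge0 \tag{5}$$
whenever $f\in\mathcal C_1$, $g\in\mathcal C_2$, and $q$ is a sum of squares (SOS) of degree at most $2k$ in at most three coordinates of $v$.

### B. Preliminary results

We begin with a polynomial inequality.

**Lemma 4.** *For even $k\ge2$, the following form is SOS:*
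$$z_0^{2k-2}(z_0-z_1)(z_0-z_2)-\frac{z_0^{2k}}{2k^2}+5\big(z_1^{2k}+z_2^{2k}\big).$$

*Proof.* Nonnegative univariate polynomials are SOS. This applies to $\phi(z)=z^k-kz+k-1$, by convexity of $z^k$. It also applies to $\psi(z)=4+2z^{2k}-(1-z)^2$, because $(1-z)^2\le2+2z^2$ and $z^2\le1+z^{2k}$. Hence the following polynomial is SOS:
$$\begin{aligned}
&\big[(1+\phi(z_1))(1+\phi(z_2))-1\big]+\tfrac12(z_1^k-z_2^k)^2+\tfrac1{16}\big(\psi(z_1)+\psi(z_2)\big)\\
&\quad+\Big(\tfrac{1-z_1}4-2kz_2^k\Big)^2+\Big(\tfrac{1-z_2}4-2kz_1^k\Big)^2+\big(k^2-\tfrac58\big)(z_1^{2k}+z_2^{2k}).
\end{aligned}$$
It expands to $k^2(1-z_1)(1-z_2)-\frac12+5k^2(z_1^{2k}+z_2^{2k})$. Divide by $k^2$ and homogenize. ∎

**Lemma 5.** *Let $\sigma>0$ be such that each entry of $P$ varies by at most $\sigma$ on $X\times Y$. Put $\gamma=\min(\beta,SH\sigma)$. If*
$$20Sk^2\gamma^{2k}<1,$$
*then the map $L\mapsto(L(v),L(x),L(y))$ sends the feasible set of $(R_k)$ onto $\{v^*\}\times\mathcal Z$.*

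*Proof.* Evaluation at a solution of (2) and (3) with $N_1,N_2\succeq0$ is a feasible $L$. So every point of $\{v^*\}\times\mathcal Z$ is attained. Now let $L$ be any feasible functional.

*Step 1: rewriting (4).* Let $(\omega_1,\dots,\omega_{2S})=(w,-w)$. We claim that for each state $i$ there are affine functions $\pi_{ij}(x)$ and $\pi_{ij}'(y)$, nonnegative on $X$ and $Y$, with $\sum_j\pi_{ij}=\sum_j\pi_{ij}'=1$, such that
$$\gamma\sum_j\pi_{ij}\omega_j-w_i\in\mathcal C_1+\mathcal E_1,\qquad w_i-\gamma\sum_j\pi_{ij}'\omega_j\in\mathcal C_2+\mathcal E_2 . \tag{6}$$
If $\gamma=\beta$, this is (4), with weight zero on $-w$.

If $\gamma=SH\sigma$, put $P^*=P(x^*,y^*)$ and $G=(I-\beta P^*)^{-1}$. The matrix $G$ is nonnegative, with row sums $H$. Multiplying the first relation in (4) by $G$ gives
$$F(x)w-w\in\mathcal C_1+\mathcal E_1,\qquad F(x)=\beta G\,\big(P(x,y^*)-P^*\big).$$
On $X$ we have $|F_{it}|\le H\sigma=\gamma/S$. So we may take
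$$\pi_{it}=\frac1{2S}+\frac{F_{it}}{2\gamma},\qquad \pi_{i,S+t}=\frac1{2S}-\frac{F_{it}}{2\gamma}.$$
The second relation in (6) is obtained in the same way.

*Step 2: multiplying the two relations.* Write the polynomials in (6) as $f+e$ and $g+e'$, with $f\in\mathcal C_1$, $g\in\mathcal C_2$, $e\in\mathcal E_1$ and $e'\in\mathcal E_2$. Their product is
$$fg+eg+(f+e)e'.$$
Multiply by $w_i^{2k-2}$ and apply $L$. The first term is nonnegative by (5). The other two vanish by the equations of $(R_k)$, since $f+e$ is affine in $\xi$ and affine in $v$. As the weights sum to one, this says that
$$\sum_{j,l}L\Big(\pi_{ij}\pi_{il}'\,w_i^{2k-2}(w_i-\gamma\omega_j)(w_i-\gamma\omega_l)\Big)\le0 .$$
Bound each term from below using (5) and Lemma 4 at $(w_i,\gamma\omega_j,\gamma\omega_l)$. We obtain
$$\frac{L(w_i^{2k})}{2k^2}\le5\gamma^{2k}\sum_jL\big((\pi_{ij}+\pi_{ij}')\,\omega_j^{2k}\big)\le10\gamma^{2k}\sum_tL(w_t^{2k}).$$
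The last inequality uses $1-\pi_{it}-\pi_{i,S+t}\in\mathcal C_1$ and its analogue for $\pi'$. Sum over $i$. Every $L(w_t^{2k})$ is nonnegative and $20Sk^2\gamma^{2k}<1$, so $L(w_t^{2k})=0$ for all $t$.

*Step 3: first moments.* The Hankel matrix $(L(w_t^{j+l}))_{0\le j,l\le k}$ is positive semidefinite. If its entry $(j,j)$ vanishes, so does row $j$. For $j\ge2$ this row contains the entry $(j,j-2)$, which equals the entry $(j-1,j-1)$. Descending from $j=k$ gives $L(w_t^2)=L(w_t)=0$. Thus $L(v)=v^*$.

Let $h$ be a coordinate of $x$ or $y$. Both $h$ and $1-h$ lie in the corresponding cone. By (5) and the Cauchy–Schwarz inequality,
$$L(hw_t)^2\le L(h)L(hw_t^2)\le L(h)L(w_t^2)=0 .$$
So $L(hv_t)=L(h)v_t^*$. These products are the only nonlinear terms in the coefficients of (2) and (3). Hence $(v^*,L(\xi),L(\zeta))$ satisfies (2) and (3). It also satisfies $N_1,N_2\succeq0$, since $L(N_1)$ and $L(N_2)$ are principal submatrices of the matrix in $(R_k)$. Therefore $(L(x),L(y))\in\mathcal Z$. ∎

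For the original game, Lemma 5 requires an order $k$ that grows with $H$. The next lemma depends only on $\log H$, but it is approximate. It needs a bound on the value and none on the rewards, which will matter when we rescale.

**Lemma 6.** *Let $X=Y=\mathcal M^S$. Let $p$ and $\beta$ be rational, and let the coefficients of $r$ be given by representations. Given rationals $0<\varepsilon\le R$ with $\|v^*\|\le R$, a polynomial-time oracle algorithm finds a rational vector $\hat v$ with $\|\hat v-v^*\|\le\varepsilon$.*

*Proof.* Change variables to $u_t=v_t+2HR$, and set $u_0=1$. Let $m$ be the least power of two with $m\ge4SH^2R/\varepsilon$. Let $\mathcal U$ be spanned by the monomials
$$u_i^{m-j}u_t^{\,j},\qquad 0\le i,t\le S,\quad j\in\{0,1,2,4,\dots,m\}.$$
There are $O(S^2\log m)$ of them. Consider the functionals $L$ on $\mathcal A_1\otimes\mathcal U$ with $L(1)=1$ and
$$L(e\,u_i^{m-1})=0,\qquad L(N_1u_i^{m-1})\succeq0,\qquad L\left(N_1\otimes\begin{pmatrix}u_i^m&u_i^{m-j}u_t^{\,j}\\ u_i^{m-j}u_t^{\,j}&u_i^{m-2j}u_t^{2j}\end{pmatrix}\right)\succeq0, \tag{7}$$
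for $e\in\mathcal E_1$, $0\le i,t\le S$ and $j=1,2,4,\dots,m/2$. By Lemma 2, this system has a representation of polynomial size.

Put $u_t^*=v_t^*+2HR$. For all states $i,t$ we have $0<u_t^*\le3HR$ and $u_i^*\ge\beta u_t^*$. Evaluation at a solution of (2) with $v=v^*$ and $N_1\succeq0$ satisfies (7), and gives $L(u_s)=u_s^*$. We claim that every feasible $L$ has $L(u_s)\le u_s^*+\varepsilon$.

Let $z_0=1$ and $z_t=u_t/(u_t^*+\varepsilon)$. Fix a state $i$, and write $P_{it}=P_{it}(x,y^*)$. Dividing the first relation of (4) by $u_i^*+\varepsilon$ gives
$$\theta_i\sum_{t=0}^Sc_tz_t-z_i\in\mathcal C_1+\mathcal E_1, \tag{8}$$
where
$$\theta_i=\frac{u_i^*+\beta\varepsilon}{u_i^*+\varepsilon},\qquad c_0=\frac{\sum_tP_{it}(u_i^*-\beta u_t^*)}{u_i^*+\beta\varepsilon},\qquad c_t=\frac{\beta P_{it}(u_t^*+\varepsilon)}{u_i^*+\beta\varepsilon}\quad(t\ge1).$$
The functions $c_t$ lie in $\mathcal C_1$ and sum to one. Also $0<\theta_i\le1-\varepsilon/(4H^2R)$, so $\theta_i^m\le\exp(-S)\le1/(S+1)$.

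For $f\in\mathcal C_1$, put $\lambda_j=L(fz_i^{m-j}z_t^{\,j})$. The last constraint in (7) gives $\lambda_0,\lambda_{2j}\ge0$ and $\lambda_j^2\le\lambda_0\lambda_{2j}$. By induction,
$$\lambda_1^m\le\lambda_0^{m-1}\lambda_m . \tag{9}$$
The inequality of arithmetic and geometric means then gives
$$\theta_i\lambda_1\le(1-1/m)\lambda_0+\theta_i^m\lambda_m/m .$$
Multiply (8) by $z_i^{m-1}$, apply $L$, and use this bound with $f=c_t$ for each $t$. After cancellation,
$$L(z_i^m)\le\theta_i^m\sum_{t=0}^SL(c_tz_t^m)\le\frac1{S+1}\Big(1+\sum_{t=1}^SL(z_t^m)\Big).$$
Taking the maximum over $i$ shows that $L(z_s^m)\le1$ for all $s$. Inequality (9) also holds for $i=0$ and $f=1$, and yields $L(z_s)\le1$. This proves the claim.

Now add to (7) the constraint $L(u_s)\ge q+2HR$. The resulting system is feasible if $q\le v_s^*$ and infeasible if $q>v_s^*+\varepsilon$. Bisect $[-R,R+2\varepsilon]$ down to length $\varepsilon$, keeping the left endpoint feasible and the right endpoint infeasible. Take $\hat v_s$ to be the left endpoint. ∎

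We now combine the two relaxations. From here on, $T$, $v^*$ and $\mathcal Z$ refer to the original game. For rational data, let $\Lambda$ be one plus the sum of the absolute values of all coefficients of $p$, and put
$$D=2Sd,\qquad \rho=\frac1{32\Lambda S^2H},\qquad \kappa=\frac{\rho^2}{8D}.$$

**Lemma 7.** *There is a polynomial-time oracle algorithm that, given the game and a rational point $c\in[-1,2]^D$, returns one of the following:*

*a. a representation of $v^*$;*

*b. a rational vector $g$ such that $g^T(z-c)>0$ for every $z$ within Euclidean distance $\kappa$ of $\mathcal Z$.*

*Proof.* We first obtain either (a) or a representation of a compact convex set $\Omega$ with
$$\mathcal Z\subseteq\Omega\subseteq[0,1]^D,\qquad \|z-c\|>\rho\ \text{ for all }z\in\Omega. \tag{10}$$
Ask the oracle whether $\mathcal M^{2S}$ contains a point $z$ with $\|z-c\|\le\rho$. If it does not, take $\Omega=\mathcal M^{2S}$ and go to Step 4.

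*Step 1: solving the game near $c$.* Restrict the strategies to
$$X\times Y=\{z\in\mathcal M^{2S}:\|z-c\|\le2\rho\}.$$
The LMIs formed from (F1) and the box constraints are strictly feasible. To see this, take a point within $\rho$ of $c$ and mix in the moments of the uniform measure with weight $\rho/2$.

On $X\times Y$, each product $x_i(s)y_j(s)$ varies by at most $8\rho$. So Lemma 5 applies with $\sigma=8\Lambda\rho$, which gives $\gamma\le1/(4S)$. Since $80S(4S)^{-4}<1$, the program $(R_2)$ yields a representation of the value vector $v^c$ of the restricted game.

*Step 2: testing this vector in the original game.* The number $T_s(v^c)$ is the unique $\tau$ for which some $x,y\in\mathcal M^S$ satisfy
$$Q_s(v^c;x',y)\le\tau\le Q_s(v^c;x,y')\quad\text{for all }x',y'\in\mathcal M^S .$$
By (F2), this is an LMI with coefficients affine in $v^c$. So Lemma 2 gives a representation of $T_s(v^c)$. Comparing the $2S$ numbers $\pm(T_s(v^c)-v_s^c)$ with the oracle, we obtain a representation of
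$$\delta=\|Tv^c-v^c\|$$
and decide whether it is zero. If it is, then $v^c=v^*$ and we return (a).

*Step 3: rescaling.* Suppose that $\delta>0$. Keep the transitions, and replace the rewards by
$$\tilde r(x,y)=\big(Q(v^c;x,y)-v^c\big)/\delta .$$
Each coefficient of $\tilde r$ is the unique solution $u$ of an equation $\delta u=\alpha$, with $\alpha$ affine in $v^c$. So it has a representation, by Lemma 2. The new game satisfies
$$\tilde Q(v;x,y)=\big(Q(v^c+\delta v;x,y)-v^c\big)/\delta .$$
Thus its value is $\tilde v=(v^*-v^c)/\delta$, its set of equilibria is $\mathcal Z$, and its restriction to $X\times Y$ has value $0$. By Lemma 1(a),
$$\tfrac12\le\|\tilde v\|\le H,$$
however small $\delta$ may be.

Apply Lemma 6 with $R=H$ and $\varepsilon=1/(8H)$ to find a rational $\hat v$ with $\|\hat v-\tilde v\|\le\varepsilon$. Let $\Omega$ consist of the pairs in $\mathcal M^{2S}$ that satisfy (1) in the unrestricted new game, with $v=\hat v$ and $\eta=2\varepsilon$. This set is compact and convex, and it has a representation by (F2) and Lemma 2. It contains $\mathcal Z$, because replacing $\tilde v$ by $\hat v$ changes $\tilde Q(v;x,y)-v$ by at most $2\varepsilon$.

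Suppose that $\Omega$ met $X\times Y$. Lemma 1(b), applied to the restricted new game, would give $\|\hat v\|\le2\varepsilon H=1/4$. Then $\|\tilde v\|\le3/8$, a contradiction. So (10) holds.

*Step 4: finding $g$.* Let $z^\circ$ be the point of $\Omega$ nearest to $c$ in Euclidean distance, and put $\Delta=|z^\circ-c|>\rho$. A Euclidean ball constraint is an LMI, so bisection on $[0,4D]$ finds a rational $q\in[\Delta^2,\Delta^2+\kappa^2]$. Every $z\in\Omega$ with $|z-c|^2\le q$ satisfies
$$|z-z^\circ|^2\le|z-c|^2-\Delta^2\le\kappa^2 .$$
Halve the box $[0,1]^D$ repeatedly along a longest side, always keeping a half that contains such a point, until its diameter is at most $\kappa$. Its center $\hat z$ satisfies $|\hat z-z^\circ|\le2\kappa$.

Put $g=\hat z-c$. For $z\in\Omega$ we have $(z^\circ-c)^T(z-c)\ge\Delta^2$, and both $|z-c|$ and $|g|$ are at most $2D$. So, for $|h|\le\kappa$,
$$g^T(z+h-c)\ge\rho^2-4\kappa D-2\kappa D>0 .$$
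This is (b).

Lemma 2 was nested to depth three: for $\delta$, for $\tilde r$, and for the programs built from $\tilde r$. All representations therefore have polynomial size. Each bisection takes polynomially many steps. ∎

### C. Main theorem

**Theorem 2.** *Consider a polynomial stochastic game in which both players may influence the transitions. Let $v^*$ be its value vector and $\mathcal Z$ its set of equilibria.*

1. *If the data are rational, a deterministic algorithm, running in time polynomial in their bit length and using no oracle, outputs one rational LMI whose feasible set projects exactly onto $\{v^*\}\times\mathcal Z$.*
2. *For arbitrary real data, let $k$ be the least even integer with $k\ge H\ln(20SH^2)$. Then the feasible set of $(R_k)$, with $X=Y=\mathcal M^S$, projects exactly onto $\{v^*\}\times\mathcal Z$. The dimensions of this program are polynomial in $S$, $d$ and $H$.*

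*Proof.*

1) We use the central-cut ellipsoid method [22, Theorem 3.2.1], in the following form. Let $K\subset\mathbb R^D$ be a closed convex set in the ball of radius $R_0$ about the origin, and let $\varepsilon_0>0$. Suppose that every point queried by the method is answered by a rational hyperplane separating it from $K$. Then the method ends with an ellipsoid that contains $K$ and has volume at most $\varepsilon_0$. The number of steps and the bit lengths of the queries are polynomial in $D$ and the bit lengths of $R_0$ and $\varepsilon_0$, and each step takes polynomial time.

Let $K$ be the Euclidean ball of radius $\kappa$ about a fixed point of $\mathcal Z$. It lies in $[-1,2]^D$, and its volume exceeds $(\kappa/D)^D$. Run the method with $R_0=2D$ and $\varepsilon_0=(\kappa/D)^D$. Answer a query outside $[-1,2]^D$ by a coordinate hyperplane. For any other query, apply Lemma 7, and stop if it returns (a).

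Each answer of type (b) separates the query from $K$. No ellipsoid of volume at most $\varepsilon_0$ contains $K$, so outcome (a) occurs within polynomially many steps. Each call to Lemma 7 starts from the original game and a rational point, so the sizes of representations do not accumulate between calls.

We now have a representation of $v^*$. Substitute $v=v^*$ into (2) and (3) for the original game, and impose $N_1,N_2\succeq0$. This is an LMI with coefficients affine in $v^*$. By Lemmas 1 and 2, it yields a representation of $\{v^*\}\times\mathcal Z$.

The whole procedure is a polynomial-time oracle algorithm. Lemma 3 removes the oracle.

2) Apply Lemma 5 with $\sigma=1$, so that $\gamma=\beta$. Put $u=k/H$. Since $\beta\le\exp(-1/H)$ and $u^2<\exp(u)$,
$$20Sk^2\beta^{2k}\le20SH^2u^2\exp(-2u)<20SH^2\exp(-u)\le1 .\qquad∎$$

**Corollary 1.** *Deciding whether $v_s^*\ge q$, for a rational polynomial stochastic game and a rational number $q$, reduces in polynomial time to one instance of semidefinite feasibility.*

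*Proof.* Add the constraint $v_s\ge q$ to the LMI in part 1. ∎

**Remark.** The proofs use only that $\mathcal M$ is a subset of the unit cube defined by a strictly feasible rational LMI, and that $r$ and $P$ are affine in each strategy. So the theorem also holds for finite action sets, where $\mathcal M$ is a simplex. It holds for finite unions of rational closed intervals as well: rescale each interval to $[0,1]$, use one moment vector for each, and eliminate one mass by requiring total mass one.

**Remark.** Theorem 2 bounds the cost of writing the program. These programs are not strictly feasible, and we do not claim that they can be solved exactly in polynomial time. When there is a single controller, the program of Theorem 1 is much smaller.

### D. Obtaining the measures

A feasible point of either program supplies moment vectors $x(s),y(s)\in\mathcal M$. The game depends on a measure only through these moments, so any probability measures on $[0,1]$ that have them form an equilibrium. By Carathéodory's theorem, at most $d+1$ atoms are needed for each player and state. The classical procedure for recovering atoms and weights, recalled in [4, Section IV-D], does not involve the transitions.

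## V. Example

Take $S=2$ and $\beta=\frac12$. State 2 is absorbing and pays zero, so $v_2^*=0$. In state 1 the payoff is $(a-b)^2$, and the game stays there with probability $ab$. Both players thus influence the transition. Put $v_2=0$ and write $v=v_1$. For pure actions,
$$Q_1=(a-b)^2+\tfrac12vab .$$

This is convex in $a$, so the constraints of (P) in state 1 reduce to those for $a=0$ and $a=1$:
$$v\ge y_2,\qquad v\,(1-\tfrac12y_1)\ge1-2y_1+y_2 .$$
The points $(v,y_1,y_2)=(1,0,0)$ and $(\frac23,\frac12,\frac12)$ satisfy them. Their midpoint does not, since $\frac{35}{48}<\frac34$. So (P) is not convex.

Let $\alpha\approx0.291$ be the root in $(0,1)$ of $\alpha(4-\alpha)^2=4$, and let $b^*=2/(4-\alpha)\approx0.539$. With $\delta_a$ denoting a point mass, consider
$$\mu^*=(1-2\alpha)\,\delta_0+2\alpha\,\delta_1,\qquad \nu^*=\delta_{b^*}.$$
At $v=\alpha$, the action $a$ against $\nu^*$ gives $Q_1=\alpha-a(1-a)$. The action $b$ against $\mu^*$ gives $Q_1=\alpha+(b-b^*)^2$. By Lemma 1, these strategies form an equilibrium and $v_1^*=\alpha$, a cubic irrational.

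With $w=v-\alpha$, the relations (4) express the inequalities
$$-(1-\tfrac12b^*x_1)\,w\ge0,\qquad (1-\alpha y_1)\,w\ge0 .$$
Applying $L$ to each of them separately bounds only a weighted mean of $w$, since $w$ may be correlated with the strategies. Their product is $w^2$ times a strictly negative factor, and this is what forces $w$ to vanish. For the full two-state program, Lemma 5 shows that $(R_6)$ is exact, because $20\cdot2\cdot36\cdot2^{-12}<1$.

## VI. Conclusions and future work

The single controller assumption is not needed for an exact semidefinite formulation. Every discounted zero-sum polynomial stochastic game on an interval, with rational data, is solved by one SDP that can be written down in polynomial time. The same SDP describes all stationary equilibria.

Two questions remain. First, the program in part 1 of Theorem 2 encodes a search, while the explicit program in part 2 grows with $1/(1-\beta)$. We do not know whether there is an explicit exact program whose dimensions are polynomial in $S$ and $d$ alone. Second, our arguments require $\beta<1$. They leave open whether the limit of $(1-\beta)v^*$ as $\beta\to1$ has a representation that can be computed in polynomial time.
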